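\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\D}{\mathbf D}
\newcommand{\N}{\mathbf N}
\newcommand{\p}{\mathbf p_0}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Complexity of joint distributions and forecasts for the discrete-time D-BMAP/G/$\infty$ queueing model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The customer number of the discrete-time D-BMAP/G/$\infty$ queue has an explicit distribution at each single time. We ask whether this solvability extends to joint distributions and forecasts. First, fix any stationary D-BMAP with rational parameters, bounded batches and a finite, irreducible, aperiodic background chain, and take the service distribution and the observed counts as input. If the batch sizes are independent and log-concave, joint probabilities have a fully polynomial randomized approximation scheme. For every other such D-BMAP, and so under any serial dependence, they are NP-hard to approximate within a factor $2^{T^\kappa}$, where $T$ is the horizon and $\kappa>0$ is a constant. Second, let the D-BMAP also grow, with polynomially many phases and polynomially large batches. There are then queues that polynomial-size circuits cannot forecast on their own typical trajectories if and only if one-way functions exist in nonuniform logarithmic space. In that case the past counts can almost determine whether the queue rises in the next slot, while no such circuit does appreciably better than a coin toss.
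\end{abstract}

\section{Introduction}

Infinite-server queues are among the few queueing models that remain solvable under general service times. This is why they are used for hospital occupancy \cite{WUS} and for molecule numbers in gene expression \cite{SG}. Correlated and bursty input can be included through Markovian arrival processes \cite{Luc,RN,MT}. In discrete time, Liao and Li \cite{LL} expressed the generating function of the customer number $N(t)$ of the D-BMAP/G/$\infty$ queue as a finite matrix product.

A time series of counts calls for more than the law of one $N(t)$. Its likelihood is the joint probability of all the observations, and a forecast is a conditional law given these observations. General service times make both difficult, even for Poisson input. Inference has therefore relied on covariances \cite{Gol}, on exponential service \cite{SY}, or on pairwise likelihoods used in place of a full likelihood regarded as intractable \cite{BLSV}; see \cite{ANT} for a survey. It is natural to ask whether a better method could extend the exact solution to whole trajectories, and for which arrival processes.

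We give two answers. The first classifies all stationary D-BMAPs with rational parameters, bounded batches and a finite, irreducible, aperiodic background chain. The D-BMAP is fixed and the service distribution is part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, joint probabilities can be approximated in randomized polynomial time exactly when the batch sizes are independent and log-concave (Theorem \ref{thm:dich}). Serial dependence, which the D-BMAP was designed to model, thus always destroys tractability, however weak it is. This happens at a single station with one time-invariant service distribution.

That result concerns the worst trajectory, which may be very unlikely. The second answer concerns trajectories generated by the queue itself, with the model known exactly. Here the number of phases and the batch sizes may grow polynomially. We show that forecasting is hard for some such family if and only if one-way functions exist in nonuniform logarithmic space (Theorem \ref{thm:fore}). In particular, an efficient general method for forecasting D-BMAP/G/$\infty$ queues would contradict the usual assumption that factoring is hard.

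Several tools come from elsewhere. The approximation algorithm follows the method recently introduced for common bases of two matroids and for contingency tables \cite{OA1,OA2}, which builds on \cite{JSV,BH}; see \cite{CL} for weighted versions of these counting problems. We claim no novelty for that method, and prove the form we need in the appendix. Sidon sets were used in hardness proofs for circulant graphs in \cite{CGV}, and the hardness of integer flows with coupled arcs goes back to \cite{Sah}. The link between prediction and inversion is due to \cite{ILu,ILe}. Revealing a function through a sum of independent messages is the idea of additive randomized encodings \cite{HIKR}, whose statistical version was shown to be universal in \cite{BEGI}. We give a direct encoding that a D-BMAP can generate.

Section 2 describes the model and the computational problem. Section 3 realizes flow networks and hidden sums inside the queue. Section 4 proves the main theorems, and Section 5 applies them to particular arrival processes.

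\section{Discrete-time D-BMAP/G/$\infty$ and its joint distributions}

The system is empty at time $0$, and $A_s$ customers arrive in slot $s=1,2,\dots$. Service times are independent of the arrivals and of each other, and are distributed as $Y\geq1$. A customer arriving at $s$ is counted at $s,\dots,s+Y-1$ and \emph{leaves} at $s+Y$. Hence $N(t)-N(t-1)$ equals $A_t$ minus the number leaving at $t$.

\begin{definition}
A \emph{finite D-BMAP} consists of nonnegative rational square matrices $\D_0,\dots,\D_B$ with stochastic sum $P$, where $B\geq1$ and $\D_B\neq0$, and a rational initial distribution $\p$. We put $\D_l=0$ for $l>B$. For a word $a=(a_1,\dots,a_m)$, let $\D[a]=\D_{a_1}\cdots\D_{a_m}$. The arrivals satisfy
\[
\PP(A_1=a_1,\dots,A_m=a_m)=\p\D[a]\one ,
\]
where $\one$ is the column of ones. The D-BMAP is \emph{ergodic} if $\p P=\p$ and some power $P^g$ is strictly positive.
\end{definition}

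Call $a$ \emph{allowed} if $\D[a]\neq0$. Subwords of allowed words are allowed, and allowed words can always be extended to the right. In the ergodic case, any two allowed words can be joined into an allowed word by inserting $g$ letters.

\begin{definition}
For a fixed finite D-BMAP, the \emph{joint probability problem} has as input times $t_1<\dots<t_k=T$ and counts $n_1,\dots,n_k$, all in unary, and the rational numbers $f(i)=\PP(Y=i)$ for $i\leq T$. It asks for
\[
L=\PP\bigl(N(t_1)=n_1,\dots,N(t_k)=n_k\bigr).
\]
The input is a \emph{complete trajectory} if every time $1,\dots,T$ is observed.
\end{definition}

A fully polynomial randomized approximation scheme (FPRAS) returns $L$ within relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. A nonnegative sequence $h$ is \emph{log-concave} if its support is an interval and $h(i)^2\geq h(i-1)h(i+1)$ for all $i$.

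Put $D(z)=\sum_l\D_lz^l$. Conditioning on the arrivals gives
\begin{equation}\label{eq:pgf}
\EE\prod_{j=1}^kz_j^{N(t_j)}=\p\prod_{s=1}^TD\Bigl(\EE\prod_{j:\,s\leq t_j<s+Y}z_j\Bigr)\one .
\end{equation}
For $k=1$ this is the formula of \cite{LL}, up to the numbering of slots. It yields $L$ in polynomial time for each fixed $k$. The question is what happens when $k$ grows.

\section{Flow networks and hidden sums in the queueing model}

An arrival cannot be seen in the counts if another customer leaves in the same slot. The customers compatible with a trajectory therefore form a flow on the time axis. The difficulty in controlling this flow is that a service time available in one slot is available in all slots. We first show that the following networks can nevertheless be realized.

\begin{definition}
A \emph{network} is an ordered list of objects: first sources, then $J\geq0$ windows, then sinks. A source is a node with supply $1$. A window is a row of $W$ nodes with supplies in $\{0,\dots,B\}$. A sink is a node with a nonnegative integer demand. Total supply equals total demand.

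An arc may lead from a source to a window node or a sink, or from a window node to a sink. A window may also be \emph{linked} to a later window by the $W$ arcs joining equal positions. No arc is repeated.

For a nonnegative integer flow $X$ meeting all supplies and demands, let $a_v$ be the outflow of node $v$, and let $a^j$ be the word of outflows of window $j$. Let $\mu(X)$ be the product, over window nodes $v$, of the multinomial coefficients $a_v!/\prod_{e\text{ leaving }v}X_e!$.
\end{definition}

\begin{lemma}\label{lem:embed}
Fix an ergodic finite D-BMAP. From a network one can compute in polynomial time allowed words $\omega_0,\dots,\omega_J$ and a polynomially bounded horizon $T$ with the following property. Put
\[
\Xi=\sum_X\mu(X)\,\p\D[\omega_0]\D[a^1]\D[\omega_1]\cdots\D[a^J]\D[\omega_J]\one .
\]
Given also $r$ in unary, one can compute in polynomial time a complete trajectory of length $T$, a service distribution and a rational $C>0$ such that $|L/C-\Xi|\leq2^{-r}$.
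\end{lemma}

\begin{proof}
\emph{Placing the network.} Give every source a spare sink, joined to that source only. Its demand is fixed below. Let $\nu$ be the resulting number of objects, and put
\[
s_i=2\nu i^2+i,\qquad W'=\max(W,g+1),\qquad F=2W'(s_\nu+1)+g,\qquad T=2F.
\]
Object $i$ will lie in the interval $[2W's_i,\,2W's_i+W')$. A positive difference $s_j-s_i$ determines $j-i$ by reduction modulo $2\nu$, and then determines $j+i$. Consequently, the distance between nodes of two different objects determines the two objects, and it exceeds every distance within one object.

Windows and sinks occupy the first slots of their intervals. The slots of $\{1,\dots,F-g\}$ outside the windows form $J+1$ \emph{stretches}. Write on each stretch the lexicographically largest allowed word of its length. This word has no $g+1$ consecutive zeros, since every allowed prefix can be continued by $g$ letters and then the letter $B$. We can therefore place each source at a slot of its interval that carries a nonzero letter. Call the source slots and window slots \emph{active}.

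Next choose an allowed word $\psi$ of length $F$ that maximizes
\begin{equation}\label{eq:obj}
\sum_{s=1}^F(F+1-s)\psi_s .
\end{equation}
Break ties from left to right, taking $\psi_s$ as large as possible if $s$ is active and as small as possible otherwise. Dynamic programming over the phases finds $\psi$ in polynomial time. On the slots $F-g+1,\dots,F$ write a word joining the last stretch to $\psi$. Let $\omega_0,\dots,\omega_{J-1}$ be the words on the first $J$ stretches, and let $\omega_J$ be the last stretch followed by the joining word and $\psi$.

Every slot $s\leq F$ outside the windows now carries a letter $\beta_s$. Raise the supply of a source at $s$ to $\beta_s$, and give its spare sink demand $\beta_s-1$. The flows of the enlarged network correspond exactly to those of the original one.

\emph{The queue.} For $s\leq F$, let $\sigma_s$ be the supply minus the demand at $s$. Let $\phi_s=0$ at active slots and $\phi_s=\beta_s$ elsewhere. Define the trajectory by $n_0=0$ and
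\[
n_s-n_{s-1}=\phi_s+\sigma_s,\qquad n_{F+s}-n_{F+s-1}=\psi_s-\phi_s\qquad(1\leq s\leq F).
\]
The counts are nonnegative because the sinks come last. Put $f(i)=\epsilon^i$ whenever $i$ is the length of an arc, and put the remaining mass at $F$.

Call a customer \emph{short} if its service time is less than $F$ and it leaves by time $T$, and \emph{long} otherwise. A \emph{configuration} records, for each slot $s$, the number $\ell_s$ of long arrivals and the number of short arrivals with each service time. Its \emph{weight} is $\p\D[A_1,\dots,A_T]\one$ times the multinomial coefficients of these splittings. Its probability is its weight, times $\epsilon^c$, times a factor in $[(1-2\epsilon)^{BT},1]$. Here $c$ is the total service time of the short customers.

Consider a configuration of positive weight that produces the trajectory. All long customers arriving by time $F$ are present at time $F$, so $\sum_{s\leq F}\ell_s\leq n_F$. Also $\ell_{F+s}\leq A_{F+s}$. Counting the slots in which each customer is present gives
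\[
c=\sum_{t\leq T}n_t-F\sum_{s\leq F}\ell_s-\sum_{s\leq F}(F+1-s)\ell_{F+s}
\;\geq\;\sum_{t\leq T}n_t-Fn_F-\sum_{s\leq F}(F+1-s)\psi_s=:c_0 .
\]

\emph{The configurations with $c=c_0$.} In such a configuration no short customer is present at time $F$ or arrives later, and $(A_{F+1},\dots,A_T)$ maximizes \eqref{eq:obj}. Exactly $\ell_s$ customers leave at $F+s$, so
\[
\delta_s:=\ell_s-\phi_s=A_{F+s}-\psi_s .
\]
Suppose that $s$ is the first slot with $\delta_s\neq0$. If $s$ is active, the tie rule gives $\delta_s<0$, which is impossible because $\phi_s=0$. So $s$ is not active, and the tie rule gives $\delta_s>0$.

If $s>F-g$, then $\sum_{s'\leq s}\ell_{s'}>\sum_{s'\leq s}\phi_{s'}=n_s$, which is impossible. Otherwise $s$ lies in a stretch. Every earlier slot $s'$ of that stretch has $A_{s'}\geq\beta_{s'}$: at a source this follows from the observed increment, and elsewhere from $\ell_{s'}=\beta_{s'}$. Since $A_s\geq\ell_s>\beta_s$, this contradicts lexicographic maximality.

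Hence $\delta=0$. The same inequalities and maximality now give $A_s=\beta_s$ throughout every stretch. This also holds for $F-g<s\leq F$, where no short customer can be present. It follows that short customers arrive only at active slots and leave only at window slots and sinks, and that they meet the supplies and demands.

The service time of a short customer is the length of some arc, so the customer travels between the same two objects as that arc. If one of these objects is a single node, the customer uses that arc. If both are windows, it uses an arc of their link. Thus the configuration is a flow. Conversely, every flow with a nonzero term in $\Xi$ gives a configuration with $c=c_0$.

The multinomial coefficient at a source is $\beta_s$. The total weight of these configurations is therefore $\beta\,\Xi$, where $\beta$ is the product of the $\beta_s$ over the sources. The total weight of all configurations is at most $F^{BT}$, so
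\[
|\epsilon^{-c_0}L-\beta\,\Xi|\leq2BT\,\epsilon F^{BT}.
\]
Take $\epsilon=2^{-r}/(2BTF^{BT})$ and $C=\beta\epsilon^{c_0}$. All these numbers have polynomial length.
\end{proof}

Intuitively, the first half of the trajectory saturates the arrival process outside the windows, which leaves no room for unwanted hidden arrivals. The second half verifies that the customers used for saturation did not enter the network.

The next lemma extracts a two-state switch from any failure of independence or log-concavity. The \emph{box} of two words $a,b$ is the set of words lying coordinatewise between them, and $\theta^c=\prod_i\theta_i^{c_i}$.

\begin{lemma}\label{lem:switch}
Suppose that a nonzero function $w:\{0,\dots,B\}^m\to[0,\infty)$ is not a product of log-concave functions of the single coordinates. Then there are $a,b$ with $\|a-b\|_1\geq2$, a vector $\theta\in(0,\infty)^m$ and $\rho\in(0,1)$ such that
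\[
w(a)\theta^a=w(b)\theta^b>0,\qquad w(c)\theta^c\leq\rho\,w(a)\theta^a
\]
for every other word $c$ in their box.
\end{lemma}

\begin{proof}
There are three cases in which the conclusion holds.

First, suppose that the support is not connected by unit steps. Take a closest pair $a,b$ in different components. Their box contains no other support point, so any $\theta$ equalizing their values works.

Second, suppose that $w(c)^2<w(c-e_i)w(c+e_i)$ for some $c$ and $i$. Take $a=c-e_i$ and $b=c+e_i$, and equalize their values.

Third, suppose that the products of $w$ along the two diagonals of some unit square differ. Let $a,b$ be the diagonal with the larger product, and equalize their values. Relative to this common value, the values at the other corners $c',c''$ have a fixed product less than $1$. The ratio $\theta^{c'}/\theta^{c''}$ is still free, so both can be made less than $1$.

Suppose that none of the cases occurs. By the square identities, consecutive steps in different coordinates along a path in the support can be interchanged. The connected support is therefore a product of intervals. On it, the square identities make $\log w$ a sum of functions of single coordinates. These are concave because the second case fails. This contradicts the hypothesis.
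\end{proof}

The last lemma of this section concerns typical trajectories. It shows that the queue can display the column sums of an array while hiding everything else about it. We write $\N=(N(1),\dots,N(T))$.

\begin{lemma}\label{lem:sum}
Fix $q\geq2$, and let $k,m$ be polynomially bounded in $n$. There are a horizon $T$, a service distribution, and a rule assigning batches to an array $z\in\mathbb Z_q^{k\times m}$, with polynomially bounded times, batch sizes and bit lengths, as follows. The entries of $z$, read row by row, determine one batch each. The other batches are mutually independent and do not depend on $z$. If $V\in\mathbb Z_q^m$ is the vector of column sums, then uniformly in $z$:
\begin{enumerate}
\item some function of $\N$ equals $V$ with probability $1-O(1/n)$;
\item given only $V$, one can sample the law of $\N$ in polynomial time within total variation distance $O(1/n)$.
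\end{enumerate}
\end{lemma}

\begin{proof}
Regard the entries as integers in $[0,q)$. Add a row $z_{0j}=qU_j$, where the $U_j$ are independent and uniform on $\{0,\dots,R-1\}$ and $R=nkm$. Let $S_j=\sum_{i=0}^kz_{ij}$, so that $S_j\leq q(k+R)$. Put
\begin{gather*}
t_0=1+(k+1)m,\qquad T=t_0+m,\qquad C=nm(k+1)q(k+R),\\
\Lambda=Cmq(k+R),\qquad\eta=1/(n\Lambda),\qquad M=(n\Lambda t_0/\eta)^2 .
\end{gather*}
In slot $1$ there arrive $M$ \emph{masking} customers. In slot $1+im+j$ there arrive $Cz_{ij}$ \emph{signal} customers, for $0\leq i\leq k$ and $1\leq j\leq m$. There are no arrivals in $t_0+1,\dots,T$. With probability $1-\eta$, a service time is uniform on $\{m,2m,\dots,(k+1)m\}$. With probability $\eta$, it is uniform on $\{1,\dots,t_0-1\}\cup\{T+1\}$.

There are at most $\Lambda$ signal customers. At a cost of $1/n$ in total variation, we may assume that all of them use the first component. No masking customer leaves in $t_0+1,\dots,T$. The decrements $O_j=N(t_0+j-1)-N(t_0+j)$ are then, given the $S_j$, independent with laws $\mathrm{Binomial}(CS_j,1/(k+1))$. By Chebyshev's inequality, rounding $(k+1)O_j/C$ recovers all the $S_j$ except with probability $4/n$. This proves the first claim.

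Let $E_t$ be the number of masking customers leaving at $t=2,\dots,t_0$, and let $E_\infty$ count the others. This vector is multinomial, with all cell probabilities at least $\eta/t_0$. Given all coordinates except $E_t$ and $E_\infty$, the variable $E_t$ is binomial. Its variance is at least $M\eta^2/(2t_0^2)$, except with probability $O(t_0/(\eta M))$. A binomial law of variance $v$ is within $O(v^{-1/2})$ of its translate by one. Hence translating $(E_2,\dots,E_{t_0})$ by a unit vector changes its law by $O(1/(n\Lambda))$.

The signal customers contribute to the increments in slots $2,\dots,t_0$ a vector of $\ell^1$-norm at most $2\Lambda$, and they are independent of the masking customers. Deleting this contribution therefore changes the joint law of all increments by $O(1/n)$. What remains depends on $z$ only through the $S_j$. Finally, $S_j=V_j+q(U_j+c_j)$ with $0\leq c_j<k$, and replacing every $c_j$ by $0$ costs at most $mk/R=1/n$. The resulting law can be sampled from $V$ alone.
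\end{proof}

\section{Main Results}

We begin with exact evaluation.

\begin{theorem}\label{thm:exact}
For every ergodic finite D-BMAP, the joint probability problem is \#P-hard, even for complete trajectories.
\end{theorem}

\begin{proof}
Regard a bipartite graph with equal sides as a network without windows, with sources on one side and sinks of demand $1$ on the other. Then $\Xi$ is the number of perfect matchings times the known positive number $\p\D[\omega_0]\one$. By Lemma \ref{lem:embed}, this number of matchings can be recovered from $L$ by rounding. Computing it is \#P-hard \cite{Val}.
\end{proof}

For approximation, the answer depends on the arrival process.

\begin{theorem}\label{thm:dich}
Fix an ergodic finite D-BMAP.
\begin{enumerate}
\item If $A_1,A_2,\dots$ are independent with a log-concave distribution, the joint probability problem has an FPRAS.
\item Otherwise there is $\kappa>0$ such that approximating $L$ within a factor $2^{T^\kappa}$ is NP-hard, even for complete trajectories.
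\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
We use Lorentzian polynomials, whose properties are listed in Appendix \ref{app}. Let $h$ be the batch distribution. Put $t_0=0$, $t_{k+1}=\infty$ and $n_0=n_{k+1}=0$. For $s\leq T$ and $1\leq j\leq k+1$, let
\[
q_{sj}=\PP(t_{j-1}<s+Y\leq t_j),\qquad\mathcal B_j=\{s\leq T:t_{j-1}<s\leq t_j\}.
\]
Let $X_{sj}$ count the customers arriving at $s$ and leaving in $(t_{j-1},t_j]$, and write $a_s=\sum_jX_{sj}$. Then
\begin{equation}\label{eq:L}
L=\sum_X\prod_{s=1}^Th(a_s)\,a_s!\prod_j\frac{q_{sj}^{X_{sj}}}{X_{sj}!}.
\end{equation}
The sum is over the arrays satisfying, for each $j$,
\[
\sum_sX_{sj}+\sum_{s\in\mathcal B_j}(B-a_s)=d_j:=B|\mathcal B_j|-n_j+n_{j-1}.
\]
We may assume that all $d_j\geq0$, since otherwise $L=0$.

Introduce variables $u_{sj},v_{sj}$ for $0\leq j\leq k+1$. For each $s$, take $\prod_{j\geq1}(u_{sj}+q_{sj}u_{s0})^B$ and multiply each monomial by $h(a)$, where $a$ is the exponent of $u_{s0}$. For each $j\geq1$, take
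\[
\frac1{d_j!}\Bigl(\sum_sv_{sj}+\sum_{s\in\mathcal B_j}v_{s0}\Bigr)^{d_j}
\]
and delete the monomials with an exponent above $B$. Multiply all these polynomials and polarize each variable into $B$ copies. The result $Q$ is multi-affine and Lorentzian, of degree $BT(k+2)$. It can be evaluated in polynomial time, since each polarized factor is computed by a convolution.

Pair the $i$-th copy of $u_{sj}$ with the $i$-th copy of $v_{sj}$. Let $Z$ be the sum of the coefficients of the monomials of $Q$ containing exactly one variable from every pair. A term $u_{sj}^{B-x}v_{sj}^x$ before polarization contributes to $Z$ with factor $\binom Bx^{-1}$. So each index $(s,j)$ with $j\geq1$, and each index $(s,0)$, contributes respectively
\[
\binom B{X_{sj}}\frac{q_{sj}^{X_{sj}}}{X_{sj}!}\binom B{X_{sj}}^{-1}=\frac{q_{sj}^{X_{sj}}}{X_{sj}!},
\qquad
\frac{h(a_s)}{(B-a_s)!}\binom B{a_s}^{-1}=\frac{h(a_s)\,a_s!}{B!}.
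\]
Comparison with \eqref{eq:L} gives $L=(B!)^TZ$. After denominators are cleared, Lemma \ref{lem:fpras} approximates $Z$.
\end{proof}

\begin{proof}[Proof of part 2]
\emph{A switch.} The matrix $\widetilde P=\sum_l\binom Bl\D_l$ has the same support as $P$. By the Perron--Frobenius theorem, there are $\lambda>0$, a positive row $\mathbf u$ and a positive column $\mathbf v$ such that $\lambda^{-\gamma}\widetilde P^\gamma\to\mathbf v\mathbf u$ exponentially fast. Put $w(c)=\mathbf u\D[c]\mathbf v$.

Suppose that, for every word length, $w$ is a product of log-concave functions. Summing over the first $\gamma$ and last $\gamma$ letters shows that $\mathbf uP^\gamma\D[c]P^\gamma\mathbf v$ is also such a product. As $\gamma\to\infty$, it converges to a positive multiple of $\p\D[c]\one$. Independence and log-concavity pass to limits, so the D-BMAP would belong to part 1. Hence Lemma \ref{lem:switch} applies for some length $m$. Fix the resulting $a,b,\theta,\rho$ and put $d=\|a-b\|_1\geq2$.

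\emph{The network.} We reduce from three-dimensional matching, which is NP-complete \cite{Karp}. An instance has three disjoint classes of $q$ elements and $\tau$ triples, each with one element from every class. It asks whether some $q$ triples cover all elements. We may assume that every element $e$ lies in $\deg e\geq1$ triples.

For each triple take a chain of $K=\tau^2$ windows, each linked to the next. A window consists of $\gamma$ mixing nodes, $m$ core nodes and $\gamma$ further mixing nodes.

Each mixing node $v$ has its own $B$ sources and its own sink of demand $B$. Each of these sources has arcs to $v$ and to that sink, and $v$ has an arc to the sink.

In the first window of a chain, core node $i$ has supply $\min(a_i,b_i)$ and receives arcs from $|a_i-b_i|$ sources of its own. All other window nodes have supply $0$. The \emph{ports} of the chain are these $d$ sources and the $m$ core nodes of its last window. Each port has one further arc, leading to a sink shared with other chains. Let $\alpha_p$ be the flow on this arc at port $p$ when the cores of the chain carry $a$, and let $\alpha'_p$ be the flow when they carry $b$.

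We have $\alpha_p\neq\alpha'_p$ at all $d$ source ports and at one or more core ports. So we can assign each port to one of the three classes, identically in all chains, in such a way that each class gets a port with $\alpha_p\neq\alpha'_p$. For each port $p$ and each element $e$ of its class, create a sink of demand
\begin{equation}\label{eq:demand}
(\deg e-1)\alpha_p+\alpha'_p ,
\end{equation}
fed by port $p$ of all triples containing $e$. Both $\sum_p\alpha_p$ and $\sum_p\alpha'_p$ equal $d+\sum_i\min(a_i,b_i)$, so total supply equals total demand.

\emph{Its flows.} In the first window of a chain, the sink of a mixing node can be reached only from that node's own sources. It absorbs all their supply, so the link arc leaving the node is unused. By induction the same holds along the chain.

Thus all cores of chain $t$ carry one word $c_t$, which lies in the box of $a,b$, and $\mu(X)=1$. A mixing node carries $l$ units in $\binom Bl$ ways, and so contributes the matrix $\widetilde P$. Hence $\Xi$ is a sum, over the feasible choices of the $d\tau$ source ports, of terms
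\[
\Xi(c_1,\dots,c_\tau)=\p\D[\omega_0]\prod_{j=1}^J\bigl(\widetilde P^\gamma\D[c_{t(j)}]\widetilde P^\gamma\D[\omega_j]\bigr)\one ,
\]
where $J=K\tau$ and $t(j)$ is the chain containing window $j$. Replace each $\widetilde P^\gamma$ by $\lambda^\gamma\mathbf v\mathbf u$. For a suitable $\gamma=O(\log J)$, this shows that every such expression is within a factor $2$ of $C'\prod_tw(c_t)^K$. The constant $C'$ does not depend on the $c_t$, and it is positive because the $\omega_j$ are allowed.

Let $\Xi_0>0$ be the value of the expression when the first $q$ words equal $b$ and the rest equal $a$. It is computable whether or not this choice is feasible. Summing \eqref{eq:demand} over $e$ for each core port shows that every feasible choice has $\sum_tc_t=(\tau-q)a+qb$. Therefore
\[
\frac{\prod_tw(c_t)}{w(a)^{\tau-q}w(b)^q}=\prod_t\frac{w(c_t)\theta^{c_t}}{w(a)\theta^a}.
\]
This ratio is $1$ if every $c_t$ belongs to $\{a,b\}$, and it is at most $\rho$ otherwise. By \eqref{eq:demand}, a choice with all $c_t\in\{a,b\}$ is feasible exactly when each element lies in one triple with $c_t=b$. It follows that
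\[
\Xi\geq\Xi_0/4\quad\text{if a matching exists},\qquad\Xi\leq4\cdot2^{d\tau}\rho^K\,\Xi_0\quad\text{otherwise}.
\]
Apply Lemma \ref{lem:embed} with $2^{-r}\leq2^{-K}\Xi_0$. The two cases give values of $L/(C\Xi_0)$ separated by a factor $2^{\Omega(\tau^2)}$. Since $T$ is polynomial in $\tau$, the claim follows.
\end{proof}

We now turn to data generated by the model itself.

\begin{definition}
A \emph{polynomial family} is a sequence, indexed by $n$, of queues with a finite D-BMAP, a finitely supported rational service distribution and a horizon $T$. The number of phases, $B$, the largest service time, $T$ and all bit lengths are polynomially bounded in $n$. Ergodicity is not required. A \emph{forecaster} is a sequence of randomized polynomial-size circuits mapping $\N$ to an integer $\widehat N$. It may depend on the models in any way.
\end{definition}

An ideal forecaster would draw $\widehat N$ from the conditional law of $N(T+1)$ given $\N$. By a \emph{logspace one-way function} we mean a family of functions whose polynomially many output bits are computed by polynomial-size branching programs, and which polynomial-size circuits invert on uniform inputs only with negligible probability. Such functions exist if factoring products of two random primes is hard for circuits; see \cite{AIK}. We use two known results.

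\begin{itemize}
\item[(F1)] A logspace one-way function yields a pseudorandom generator in which each output bit depends on a bounded number of input bits \cite{AIK,HRV}.
\item[(F2)] Call $\Psi$ \emph{distributionally one-way} if, for some polynomial $p$, every randomized polynomial-size circuit family $\mathcal I$ and all large $n$, the pairs $(x,\Psi(x))$ and $(\mathcal I(\Psi(x)),\Psi(x))$ have total variation distance at least $1/p(n)$ for uniform $x$. Such a function yields a one-way function \cite{ILu}. The construction appends hash values and takes independent copies, so it preserves computability by polynomial-size branching programs; see also \cite{AIK}.
\end{itemize}

\begin{theorem}\label{thm:fore}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Logspace one-way functions exist.
\item[(b)] There are a polynomial family and a polynomial $p$ such that, for every forecaster and all large $n$, the laws of $(\N,\widehat N)$ and $(\N,N(T+1))$ have total variation distance at least $1/p(n)$.
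\item[(c)] There is a polynomial family in which some function of $\N$ predicts the event $\{N(T+1)>N(T)\}$ correctly with probability $1-o(1)$, while every polynomial-size circuit family does so with probability at most $1/2+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a) implies (c).} Take $n$ independent copies of the generator in (F1). This gives a generator $\mathsf G$ whose output is at least $n$ bits longer than its seed. Let a seed $x$, a string $x'$ of the output length, and a bit $b$ be independent and uniform. Put $y=\mathsf G(x)$ if $b=1$, and $y=x'$ if $b=0$.

Testing whether $y$ lies in the range of $\mathsf G$ recovers $b$ except with probability $2^{-n}$. On the other hand, polynomial-size circuits guess $b$ from $y$ with probability at most $1/2+o(1)$. Each of the $l$ bits of $y$ is a function of $d$ bits of $(x,x',b)$, for a constant $d$.

We encode $y$ in the column sums of an array over $\mathbb Z_{2^d+1}\times\mathbb Z_2\cong\mathbb Z_q$, where $q=2(2^d+1)$. The array has one row for each bit of $(x,x',b)$, and one extra row. Let $\epsilon=1/(n^2l)$. Each bit of $y$ gets $n/\epsilon$ columns. If this bit is $\varphi(\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_d)$ lists its inputs, each of its columns is filled with fresh randomness as follows.
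\begin{itemize}
\item The row of $\zeta_i$ holds $\bigl(2^{i-1}w_i,\;r_i(w_i\oplus\zeta_i)\bigr)$, where $w_i,r_i$ are independent fair bits.
\item With probability $1-\epsilon$, the extra row holds $(1,r_0)$ for a fair bit $r_0$. With probability $\epsilon$, it holds $(-u,\varphi(u))$, where $u$ is uniform on $\{0,\dots,2^d-1\}$ and is identified with its binary digits.
\item All other rows hold zero.
\end{itemize}

Write $w=\sum_i2^{i-1}w_i$. In the first case for the extra row, the column sum is uniform over the pairs with nonzero first coordinate. A zero first coordinate occurs only in the second case, when $u=w$. The second coordinate is then $\varphi(\zeta)$ if $w=\zeta$, and is a fair bit otherwise. Hence
\begin{equation}\label{eq:col}
\PP\bigl(\text{column sum}=(0,e)\bigr)=\epsilon2^{-d}\Bigl(2^{-d}\,\mathbb I_{\{e=\varphi(\zeta)\}}+\frac{1-2^{-d}}2\Bigr),
\end{equation}
and every other outcome has probability $2^{-d-1}+O(\epsilon)$.

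By \eqref{eq:col} and Chernoff's bound, a majority vote among the columns with zero first coordinate recovers $\varphi(\zeta)$ except with probability $e^{-\Omega(n)}$. So the vector $V$ of column sums determines $y$ with probability $1-o(1)$.

If $\varphi(\zeta)=\varphi(\zeta')$, the two laws of a column sum agree on the outcomes in \eqref{eq:col}. Their $\chi^2$-divergence, and hence their relative entropy, is therefore $O(\epsilon^2)$. Given $y$, we can simulate each column from any $\zeta'$ with the correct value of $\varphi$. The columns are independent given $(x,x',b)$, so the total relative entropy is $O(ln\epsilon)=O(1/n)$. By Pinsker's inequality, $V$ can be simulated from $y$ within distance $o(1)$, uniformly in $(x,x',b)$.

Feed the array to the queue of Lemma \ref{lem:sum}. In slot $T+1$, let nobody arrive if $b=0$. If $b=1$, let the batch exceed the largest possible value of $N(T)$. The entries of a row are independent given the bit of that row. The arrivals therefore form a finite D-BMAP whose phase records the time, $b$, and the bit of the current row.

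Now $N(T+1)>N(T)$ exactly when $b=1$. With probability $1-o(1)$, the trajectory determines $V$, hence $y$, hence $b$. Conversely, $\N$ can be simulated efficiently from $y$ within distance $o(1)$, uniformly in $(x,x',b)$. A circuit guessing $b$ from $\N$ thus gives one guessing $b$ from $y$, with a loss of $o(1)$. This proves (c).

\emph{(c) implies (b).} Suppose that a forecaster achieves distance below $1/4$ for infinitely many $n$. For these $n$, the event $\{\widehat N>N(T)\}$ agrees with the function in (c), and so with $\{N(T+1)>N(T)\}$, with probability at least $3/4-o(1)$. Fixing the random bits of the forecaster contradicts (c). So (b) holds with $p=4$.

\emph{(b) implies (a).} Generate the queue up to time $T+1$ from a polynomially long string $x$ of fair bits, with total variation error at most $2^{-n}$. Each count can be computed by scanning $x$ while storing a phase and a bounded number of polynomially bounded counters. So $\Psi(x)=\N$ has polynomial-size branching programs.

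Suppose that some $\mathcal I$ achieves distance below $1/(2p(n))$ in (F2) for infinitely many $n$. Computing the count at time $T+1$ from $\mathcal I(\N)$ gives a forecaster with error at most $1/(2p(n))+2^{1-n}$ for these $n$, contrary to (b). Thus $\Psi$ is distributionally one-way, and (F2) gives (a).
\end{proof}

\section{Examples}

Throughout this section the background chain starts in equilibrium and the service distribution is part of the input.

The two-phase D-BMAP studied in \cite{LL} has transition rows $(0.6,0.4)$ and $(0.1,0.9)$. Its batches are $\mathrm{Binomial}(10,0.3)$ in the first phase and $\mathrm{Binomial}(20,0.6)$ in the second. The stationary vector is $(0.2,0.8)$ and the second eigenvalue of $P$ is $0.5$, so
\[
\operatorname{Cov}(A_1,A_2)=0.2\cdot0.8\cdot(12-3)^2\cdot0.5=6.48 .
\]
Its one-time distributions are computed quickly by \eqref{eq:pgf}, but its joint probabilities are NP-hard to approximate.

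Next consider a Markov-modulated Bernoulli process with rational switching probabilities $\alpha,\beta\in(0,1)$ and rational arrival probabilities $p_1,p_2\in(0,1)$. Here
\[
\operatorname{Cov}(A_1,A_2)=\frac{\alpha\beta}{(\alpha+\beta)^2}(p_1-p_2)^2(1-\alpha-\beta).
\]
If $p_1=p_2$ or $\alpha+\beta=1$, the arrivals are independent Bernoulli variables. Joint probabilities are then \#P-hard to compute exactly, but they have an FPRAS. At all other parameter values, however close to these, approximation is NP-hard.

For independent batches with values in $\{0,1,2\}$, the tractable case is $h(1)^2\geq h(0)h(2)$. This boundary differs from the sub-Poissonian boundary discussed in \cite{LL}. The distribution $(16,4,1)/21$ has variance greater than its mean and admits an FPRAS. The distribution $(1,0,3)/4$ has variance less than its mean and is NP-hard.

Finally, general service is essential to the hardness results. If $Y$ is discrete phase-type with a fixed number of phases, the arrival phase and the numbers of customers in each service phase form a Markov chain with polynomially many reachable states up to time $T$. The forward recursion then computes likelihoods and forecasts exactly.

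\appendix
\section{Details of the approximation scheme}\label{app}

We need the following facts from \cite{BH}. Lorentzian polynomials are homogeneous with nonnegative coefficients, and they include the nonnegative linear forms. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue. The class is closed under:
\begin{itemize}
\item nonnegative linear substitutions, derivatives in nonnegative directions, and products (Theorem 2.10 and Corollaries 2.11 and 2.32);
\item polarization, which replaces $u^i$, for $i\leq B$, by $\binom Bi^{-1}$ times the $i$-th elementary symmetric polynomial in $B$ new variables (Proposition 3.1);
\item multiplying each monomial by $h(i)$, where $i$ is the exponent of a chosen variable and $h$ is log-concave.
\end{itemize}
The last fact follows from Theorem 3.2 there, since the symbol of this operator is a product of linear forms and a bivariate polynomial with ultra log-concave coefficients. It allows us, in particular, to delete all monomials in which an exponent exceeds a given bound.

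Consider $n\geq2$ pairs $\{x_i,y_i\}$ of variables. A \emph{transversal} is a set containing exactly one element of each pair. The next proof follows the method of \cite{OA1}, with annealing as in \cite{JSV}.

\begin{lemma}\label{lem:fpras}
Let $Q\neq0$ be a multi-affine Lorentzian polynomial of degree $n$ in these variables, with integer coefficients and an exact evaluation procedure. The sum of its coefficients over all transversals can be found within relative error $\varepsilon\in(0,1)$, with probability at least $3/4$, using time and evaluations polynomial in $n$, $\log Q(1,\dots,1)$ and $1/\varepsilon$.
\end{lemma}

\begin{proof}
In Steps 1--3, $\xi$ is a positive weight on all $n$-element sets whose generating polynomial $Q_\xi$ is Lorentzian. Let $\Omega_0$ be the set of transversals, with total weight $Z$. Let $\Omega_{ij}$ consist of the sets in which pair $i$ is empty, pair $j$ is full and every other pair has one element. Write $Z_{ij}$ for its weight, $r_{ij}=Z_{ij}/Z$, and $r_{ii}=1$.

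\emph{Step 1: ratios.} We claim that
\begin{equation}\label{eq:tri}
r_{ij}r_{jk}\leq r_{ik}.
\end{equation}
We may assume $j\neq i,k$. Let $H$ be the Hessian of $\prod_{l\neq i,j}(\partial_{x_l}+\partial_{y_l})Q_\xi$, and let $a,b,c$ be the indicator vectors of pairs $j,i,k$. The form $H(a,u)H(a,v)-H(a,a)H(u,v)$ is positive semidefinite. Since $H$ has nonnegative entries, the Cauchy--Schwarz inequality gives
\[
H(a,a)H(b,c)\leq2H(a,b)H(a,c).
\]
This reads $4Z_{ij}Z_{jk}\leq4ZZ_{ik}$ if $k\neq i$, and $4Z_{ij}Z_{ji}\leq2Z^2$ if $k=i$. The claim follows.

The relation $r_{ij}>1$ is therefore a strict partial order, so some $k$ satisfies $r_{lk}\leq1$ for all $l$. The same holds after fixing the chosen element in some of the pairs, because this operation preserves the Lorentzian property.

\emph{Step 2: transport.} Fix a real function $f$ on $n$-element sets. For an $(n-1)$-element set $U$ containing no full pair, let
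\[
\cE(U)=\min_c\sum_{e\notin U}\xi(U+e)\bigl(f(U+e)-c\bigr)^2,
\]
and put $\cE=\sum_U\cE(U)$. For a set $I$ of pairs, let $\xi_I(A)=\sum_\sigma\xi(A\cup\sigma)$, where $\sigma$ runs over the transversals of $I$. Define $(\xi f)_I$ and $\cE_I$ in the same way.

Let $C,W$ be disjoint sets outside the pairs of $I$, where $C$ has no full pair and $|C|+|I|=n-1$. Suppose that $v\in\mathbb R^W$ satisfies $\sum_ev_e\xi_I(C+e)=0$. Put
\[
R=\sum_ev_e^2\xi_I(C+e)-\sum_{l\in I}\Theta_l,\qquad\Theta_l=\sum_{e\neq e'}v_ev_{e'}\xi_{I-l}(C+e+e'),
\]
where the last sum is over ordered pairs. We claim that $R\geq0$ and
\begin{equation}\label{eq:trans}
\Bigl(\sum_ev_e(\xi f)_I(C+e)\Bigr)^2\leq R\,\cE_I(C).
\end{equation}
For $I=\emptyset$ this is the Cauchy--Schwarz inequality. Otherwise take a pair $l=\{x,y\}$ in $I$, let $I'=I-l$, and put
\[
\eta=\sum_ev_e\xi_{I'}(C+x+e)=-\sum_ev_e\xi_{I'}(C+y+e),\qquad\zeta=\xi_{I'}(C+x+y).
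\]
Apply induction to $(C+x,W+y,I')$ with $v_y=-\eta/\zeta$, and to $(C+y,W+x,I')$ with $v_x=\eta/\zeta$. The two linear expressions in \eqref{eq:trans} add up to the original one. The new cross terms in $R$ cancel, so the two values of $R$ add up to $R+\Theta_l+2\eta^2/\zeta$.

Consider the matrix with off-diagonal entries $\xi_{I'}(C+e+e')$ and zero diagonal, indexed by $W+x+y$. It is the Hessian of a Lorentzian quadratic. In this form, $\mathbf e_x+\mathbf e_y$ has positive square and is orthogonal to $v+(\eta/\zeta)(\mathbf e_x-\mathbf e_y)$. The square of the latter vector is $\Theta_l+2\eta^2/\zeta$, which must therefore be nonpositive. One more use of Cauchy--Schwarz completes the induction.

\emph{Step 3: a variance bound.} Reveal a random transversal pair by pair. Given the choices $C$ already made, reveal next a pair $k$ whose conditional ratios satisfy $r_{lk}\leq1$ for all $l$. Let $I$ be the set of the other unrevealed pairs. Let $z_x,z_y$ be the weights of the two choices in pair $k$, and let $m_x,m_y$ be the corresponding means of $f$. With $W=\{x_k,y_k\}$ and $v=(1/z_x,-1/z_y)$, \eqref{eq:trans} gives
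\[
\frac{z_xz_y}{z_x+z_y}(m_x-m_y)^2\leq2n\,\cE_I(C).
\]
Each $U$ occurs at only one node of this decision tree. If $\bar m$ is the mean of $f$ on $\Omega_0$, summing over the nodes yields
\begin{equation}\label{eq:var}
\sum_{S\in\Omega_0}\xi(S)\bigl(f(S)-\bar m\bigr)^2\leq2n\,\cE .
\end{equation}

Call $\xi$ \emph{balanced} if all $r_{1j}$ lie in $[1/4,4]$. Assume this, so that all $r_{ij}\leq16$ by \eqref{eq:tri}. Given $i\neq j$, choose $c$ in pair $j$ and $e$ in pair $i$ such that the transversals containing both have weight $z\geq Z/4$. Let $m'$ be the mean of $f$ on these transversals, and $m_{ij}$ its mean on $\Omega_{ij}$.

Apply \eqref{eq:trans} with $C=\{c\}$, with $W$ consisting of the partner of $c$ and of $e$, and with $v=(1/Z_{ij},-1/z)$. This gives
\[
Z_{ij}(m_{ij}-m')^2\leq\Bigl(1+\frac{Z_{ij}}z+\frac2z\sum_{l\neq i,j}Z_{lj}\Bigr)\cE\leq128n\,\cE .
\]
By \eqref{eq:var}, also $Z_{ij}(m'-\bar m)^2\leq128n\,\cE$. Hence $Z_{ij}(m_{ij}-\bar m)^2\leq512n\,\cE$.

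Let $\pi\propto\xi$ on the union of $\Omega_0$ and all the $\Omega_{ij}$. Define a Markov chain $\mathsf K$ as follows. Delete a uniformly chosen element. If the remainder $U$ has no full pair, add $e\notin U$ with probability proportional to $\xi(U+e)$. Otherwise restore the deleted element. This chain is reversible and positive semidefinite, and $\langle f,(1-\mathsf K)f\rangle_\pi=\cE/\bigl(n(Z+\sum_{i\neq j}Z_{ij})\bigr)$.

Call a function \emph{coarse} if it is constant on each $\Omega_{ij}$. The preceding bounds show that every coarse $g$ of mean zero satisfies
\[
\langle g,f\rangle_\pi^2\leq512n^4\,\|g\|_2^2\,\langle f,(1-\mathsf K)f\rangle_\pi .
\]
Take $f=\mathsf K^{2t}g$ and use $x^{4t}(1-x)\leq1/(4t)$ on $[0,1]$. We obtain
\begin{equation}\label{eq:mix}
\|\mathsf K^tg\|_2\leq\delta\|g\|_2\qquad\text{for }t\geq128n^4/\delta^4 .
\end{equation}

\emph{Step 4: annealing.} Write $Q_S$ for the coefficients of $Q$ and $\bar Q$ for their sum. Add to each variable $\theta$ times the sum of all variables, and take the multi-affine part. The result is Lorentzian, with positive coefficients
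\[
\xi_\theta(S)=\sum_{S'}Q_{S'}\sum_i\binom{|S\cap S'|}i(n-i)!\,\theta^{n-i}.
\]
These are computed by interpolation from the values of $Q$ at points that are constant on $S$ and equal to $1$ elsewhere.

Let $\xi^0$ be the constant $2^{n+1}n!\,\bar Q$. For $s\geq1$, let $\xi^s=\xi_\theta$ with $\theta=2(1-\frac1{2n})^{s-1}$. Then $\xi^{s+1}/\xi^s\in[1/2,1]$ for all $s\geq0$. For $\theta\leq1$ we have $0\leq\xi_\theta(S)-Q_S\leq3\theta n!\,\bar Q$. After polynomially many stages, the transversal sum $Z^s$ is thus within $\varepsilon/10$ of the desired integer. Let $\nu_s\propto\xi^s$ on $\Omega_0$.

Multiplying $\xi^s(S)$ by $\prod_j\lambda_j^{|S\cap\{x_j,y_j\}|-1}$, with $\lambda_1=1$, preserves the Lorentzian property and all transversal weights. It multiplies $r_{1j}$ by $\lambda_j$. The choice $\lambda_j=4$ for $j>1$ gives $r_{1j}=1$ at stage $0$, and so balances stage $1$.

Suppose that stages $1,\dots,s$ have been balanced. At stage $s$ we have $\pi(\Omega_0)\geq p:=1/(16n^2)$. The density of $\nu_{s-1}$ with respect to $\pi$ is coarse and has $L^2$-norm at most $\chi=\sqrt{2/p}$. By \eqref{eq:mix},
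\[
\|\nu_{s-1}\mathsf K^t-\pi\|_1\leq\delta\chi,\qquad\EE_{S\sim\nu_{s-1}}\bigl|\mathsf K^t(S,\Omega_0)-\pi(\Omega_0)\bigr|\leq\delta\chi .
\]
From one $S\sim\nu_{s-1}$, make independent runs of $t$ steps until one ends in $\Omega_0$. By these two inequalities, the law of the result is within $2\delta\chi/p$ of $\nu_s$ in $\ell^1$. The probability that more than $b$ runs are needed is at most $2\delta\chi/p+e^{-pb/2}$.

Start from the uniform law $\nu_0$ and pass through the stages in turn. The errors add. We can therefore draw independent samples from $\nu_s$ and from $\pi$, with any inverse-polynomial error, in polynomial time.

Each $\Omega_{1j}$ has $\pi$-probability at least $p/4$. By Hoeffding's inequality, polynomially many samples estimate every $r_{1j}$ within a factor $2$. Dividing $\lambda_j$ by this estimate balances stage $s+1$. Samples from $\nu_s$ likewise estimate $Z^{s+1}/Z^s=\EE_{\nu_s}[\xi^{s+1}/\xi^s]\in[1/2,1]$ to any inverse-polynomial accuracy.

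Multiply these estimates by the known $Z^0$, and return $0$ if the product is below $1/2$. A union bound over the stages gives the required accuracy and confidence. All numbers have polynomial length, and the random choices can be made from fair bits with exponentially small error.
\end{proof}

\end{document}
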